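\documentclass[12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks[4]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gap}{\mathrm{gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Fundamental Limits of Zooming over States and Actions in Undiscounted Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A good controller often uses a small part of a continuous state-action space, and a learner should pay only for that part. For bandits and episodic reinforcement learning (RL), zooming algorithms have regret $\tilde O(T^{1-1/(d_z+2)})$ after $T$ steps, where $d_z$ is the zooming dimension. For undiscounted RL along one trajectory, the best known bound is $\tilde O(T^{1-1/(2d_S+d_z+3)})$, where $d_S$ is the state dimension. We close this gap with a variation-aware Bernstein-based zooming algorithm (VB-Zoom). It attains the optimal rate $\tilde O(T^{1-1/(d_z+2)})$ without ergodicity, and the transitions need only be Lipschitz in the Wasserstein distance if the bias is Lipschitz. We also go beyond $d_z$, which is never below $d_S$. Our regret is controlled by the best non-uniform discretization of the realized trajectory, chosen in hindsight. The exponent therefore depends only on where near-optimal policies spend their time, and it can be $1/2$ in any dimension.
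\end{abstract}

\section{Introduction}
Many tasks given to reinforcement learning (RL), such as congestion control, power allocation and process regulation, have continuous states and actions and run without resets. They are modeled as Markov decision processes (MDPs) under the long-run average reward. Learning such an MDP uniformly well takes a number of samples exponential in its dimension. Yet most actions are clearly poor, and a good controller keeps the system away from most states. Can the regret of an online learner be governed by the near-optimal part of the space alone, when that part is unknown?

Two obstacles stand in the way. First, an estimated transition law is applied to value functions computed from the same data. Making the estimate accurate for all Lipschitz value functions adds the state dimension $d_S$ to the regret exponent. Second, episodic analyses avoid this cost by propagating errors backward over a finite horizon, and the undiscounted problem has no such horizon.

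For finite MDPs, the theory begun with UCRL2 \cite{jaksch} has reached the minimax rate $\tilde O(\sqrt{HSAT})$ \cite{boone,zamir}. Here $H$ bounds the bias span, $S$ and $A$ count the states and actions, and $\tilde O$ hides logarithmic factors. For continuous states, \cite{ortner,lakshmanan,qian} use a uniform grid, so their bounds do not improve on benign instances. Adaptive discretization was developed for bandits \cite{kleinberg,bubeck,slivkins}, where it yields $\tilde O(T^{1-1/(d_z+2)})$ with $d_z$ the dimension of the set of nearly optimal choices. The same exponent holds for episodic Q-learning \cite{cao,sinclair}. Model-based episodic methods were studied in \cite{domingues,sinclair,long}. For $d_S>2$, the adaptive one in \cite{sinclair} has $d_z+d_S$ in place of $d_z+2$.

Zooming for the average reward was taken up by Kar and Singh, first over a policy class \cite{karpolicy} and then over the state-action space \cite{kar}. To our knowledge, the latter work is the state of the art. It proves $\tilde O(T^{1-1/(2d_S+d_z+3)})$ for uniformly ergodic MDPs whose transitions are Lipschitz in total variation, which leaves open whether $d_z+2$ is attainable. Moreover, the dimension used in \cite{cao,sinclair,kar} is at least $d_S$, because every state has an optimal action. These bounds gain nothing from states that a good policy avoids.

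A related method is the VB-UCRL algorithm of Li \cite{li} for finite MDPs that drift in time, which builds on \cite{gajane}. It pools samples from different distributions in an empirical Bernstein interval, widens the interval by their variation, and restarts to limit the variation within a phase. We apply the widening in space, at all scales at once. Our algorithm also restarts, as part of a search for the optimal gain. We obtain the following results.
\begin{itemize}
\item For every cover of the space by $k$ cells of arbitrary sizes, even one chosen in hindsight, the regret of VB-Zoom is at most a constant times the discretization error along its trajectory, plus $\tilde O(\sqrt{HkT}+Hk^{2/3}T^{1/3})$ (Theorem \ref{thm:cover}).
\item The regret is consequently $\tilde O(T^{1-1/(d_z+2)})$. The same bound holds with a dimension that ignores states avoided by near-optimal policies, and this dimension can be zero for any $d_S$ (Theorem \ref{thm:dim}).
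\item For large $T$, the dependence on $T$, on $H$ and on the zooming multiplier is optimal up to logarithms (Theorem \ref{thm:lower}).
\end{itemize}

Section \ref{sec:prelim} fixes the model and the probabilistic tools. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:limit} proves the three theorems. Section \ref{sec:disc} compares them with earlier bounds, and Section \ref{sec:concl} concludes. The supporting lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Fundamentals of MDPs in Metric Spaces}
Let $\cS$ and $\cA$ be the state and action spaces, and write $z=(s,a)\in\cZ=\cS\times\cA$. At step $t$ the learner sees $s_t$ and picks $a_t$. Given the past and $z_t=(s_t,a_t)$, the reward $R_t\in[0,1]$ has mean $r(z_t)$ and the next state $s_{t+1}$ has law $p(\cdot|z_t)$. For a bounded measurable $f$ on $\cS$, let $Pf(z)$ and $\sigma_z^2(f)$ be its mean and variance under $p(\cdot|z)$. We write $sp(f)=\sup f-\inf f$ and $x_+=\max\{x,0\}$.

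The learner knows a number $H\ge1$, a metric $\rho_S\le H$ on $\cS$, and a metric $\rho\le H$ on $\cZ$ with $\rho_S(s,s')\le\rho((s,a),(s',a'))$. As in \cite{slivkins}, Lipschitz constants are absorbed into the metrics.

\begin{assumption}
\label{as:main}
The function $r$ is $1$-Lipschitz, and $Pf$ is $1$-Lipschitz whenever $f$ is. There are a number $g^*$ and a $1$-Lipschitz function $h^*$ such that
\begin{equation}
\label{eq:bellman}
g^*+h^*(s)=\sup_{a\in\cA}\{r(s,a)+Ph^*(s,a)\}\quad\text{for all }s\in\cS.
\end{equation}
\end{assumption}

Assumption \ref{as:main} is in force throughout. We shift the bias $h^*$ so that $0\le h^*\le H$. Evaluating \eqref{eq:bellman} near the supremum and the infimum of $h^*$ shows that the optimal gain $g^*$ lies in $[0,1]$.

Two standard settings on $\cZ=[0,1]^d$ with the maximum norm are covered. In both, $r$ is $\kappa_r$-Lipschitz, \eqref{eq:bellman} has a solution with $sp(h^*)\le H$, and we take $\rho(z,z')=\min\{H,\Lambda\|z-z'\|\}$.
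\begin{itemize}
\item \emph{Total variation.} If $p$ is $\kappa_p$-Lipschitz in total variation, take $\Lambda=\kappa_r+H\kappa_p$ and $\rho_S(s,s')=\min\{H,\Lambda\|s-s'\|\}$. Then $Pf$ is $H\kappa_p$-Lipschitz in norm whenever $sp(f)\le H$, and \eqref{eq:bellman} makes $h^*$ Lipschitz automatically.
\item \emph{Wasserstein.} If $p$ is $\kappa_p$-Lipschitz in the $1$-Wasserstein distance and $h^*$ is $\kappa_h$-Lipschitz, take $\Lambda=\max\{\kappa_r,\kappa_h,\kappa_h\kappa_p\}$ and $\rho_S(s,s')=\min\{H,\kappa_h\|s-s'\|\}$. This allows deterministic dynamics.
\end{itemize}

We call a bounded measurable $f$ on $\cS$ a \emph{certificate} if
\begin{equation}
\gap_f(s,a):=g^*+f(s)-r(s,a)-Pf(s,a)\ge0\quad\text{for all }(s,a).
\end{equation}
The bias is a certificate, and $\gap_{h^*}$ is the usual suboptimality gap. Other certificates can have a positive gap at \emph{every} action of a state that good policies avoid. Up to sign, they are the storage functions of dissipativity theory, and $\gap_f$ is the rotated cost of economic control \cite{angeli}.

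\subsection{Martingale Concentration Inequalities}
Let $(X_t)$ be adapted to a filtration $(\cF_t)$, with $|X_t|\le B$, and let $x>0$.

\begin{proposition}[Freedman's inequality \cite{freedman}]
\label{prop:freedman}
Suppose $\EE[X_t|\cF_{t-1}]=0$ and fix $0<\lambda\le1/B$. With probability at least $1-e^{-x}$, for all $n$,
\[
\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\EE[X_t^2|\cF_{t-1}]+\frac x\lambda .
\]
\end{proposition}

\begin{proposition}[Empirical Bernstein inequality, martingale form; cf.\ \cite{audibert}]
\label{prop:bernstein}
Fix $0<\theta\le1/(2B)$. With probability at least $1-e^{-x}$, for all $n$,
\[
\sum_{t\le n}\big(X_t-\EE[X_t|\cF_{t-1}]\big)\le\theta\sum_{t\le n}X_t^2+\frac x\theta .
\]
\end{proposition}

Both follow from the maximal inequality for nonnegative supermartingales. The first uses $e^y\le1+y+y^2$ for $|y|\le1$, and the second uses $e^{y-y^2}\le1+y$ for $|y|\le1/2$.

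\section{Problem Formulation and VB-Zoom Solution}
\label{sec:alg}
\subsection{Problem Formulation}
The learner does not know $r$, $p$, $g^*$ or $h^*$. It starts from an arbitrary state, acts for $T\ge2$ steps without resets, and incurs the regret
\[
\Delta(T)=Tg^*-\sum_{t=1}^TR_t .
\]

Let $L=1+\lceil\log_2(HT)\rceil$ and $\epsilon_i=2^{-i}H$. For each \emph{level} $i=0,\dots,L-1$, fix a finite measurable partition $\cC_i$ of $\cZ$ into \emph{cells} of $\rho$-diameter at most $\epsilon_i$, with $\cC_0=\{\cZ\}$. In the Euclidean settings we use, for $i\ge1$, the largest dyadic cubes of side at most $\epsilon_i/\Lambda$. Cells of different levels are regarded as distinct, and $\epsilon(C)=\epsilon_i$ for $C\in\cC_i$. Let $M\ge L$ be the total number of cells. For a confidence parameter $\delta\in(0,1)$, set
\[
\Omega=\frac{2MHT}{\delta},\qquad \iota=10\ln\Omega,\qquad \beta=15\sqrt{HT\iota}.
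\]

A \emph{cover} $X$ is a set of cells, of any levels, whose union is $\cZ$. Its resolution at $z$ is
\[
w_X(z)=\min\{\epsilon(C):z\in C\in X\}.
\]
Our aim is to compete with all covers simultaneously. The letter $c$ denotes an absolute constant that may change from line to line.

\subsection{Variation-aware Bernstein-based Zooming (VB-Zoom)}
For a cell $C$, let $N_{C,t}$ be the number of steps $j<t$ with $z_j\in C$. Suppose $N_{C,t}\ge1$ and $f:\cS\to[0,H]$. Let $\hat m_{C,t}(f)$ and $\hat\sigma^2_{C,t}(f)$ be the empirical mean and variance of $R_j+f(s_{j+1})$ over these steps, both normalized by $N_{C,t}$. With $\Theta=\{2^{-l}/(4H):0\le l<L\}$, define
\begin{align}
b_{C,t}(f)&=\min_{\theta\in\Theta}\Big\{\theta\big(\hat\sigma^2_{C,t}(f)+1\big)+\frac{\iota}{\theta N_{C,t}}\Big\},\label{eq:bonus}\\
U_{C,t}(f)&=\hat m_{C,t}(f)+b_{C,t}(f)+2\epsilon(C).\label{eq:ucb}
\end{align}
This is an empirical Bernstein bound widened by the variation of the model over $C$, the spatial analogue of the intervals in \cite{li}.

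As in \cite{mvp}, the bound is monotone:
\begin{equation}
\label{eq:mono}
f\le f'\quad\Longrightarrow\quad U_{C,t}(f)\le U_{C,t}(f').
\end{equation}
Indeed, on $[0,2H]^N$ the map $y\mapsto\mathrm{mean}(y)+\theta\,\mathrm{var}(y)$ has partial derivatives $(1+2\theta(y_j-\mathrm{mean}(y)))/N\ge0$ for every $\theta\in\Theta$.

The algorithm keeps a target gain $g_t$ and a $1$-Lipschitz function $h_t:\cS\to[0,H]$. It scores each pair by the tightest bound over all scales,
\begin{equation}
\label{eq:Q}
Q_t(z)=\min\Big(\{H+1\}\cup\{U_{C,t}(h_t):z\in C,\ N_{C,t}\ge1\}\Big).
\end{equation}
It then acts greedily and lowers $h_t$ around the current state, as shown in Alg.~\ref{al:step}.\footnote{The function $Q_t$ takes finitely many values. We assume that a maximizer can be selected measurably, as is the case when the cells are products of a state set and an action set.} The use of one backup per step comes from real-time dynamic programming \cite{barto,efroni}.

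\begin{algorithm}
\caption{One Step of VB-Zoom}
\label{al:step}
\begin{algorithmic}[1]
\State Choose $a_t\in\arg\max_aQ_t(s_t,a)$ and set $v_t=Q_t(s_t,a_t)-g_t$.
\State Play $a_t$, and observe $R_t$ and $s_{t+1}$.
\State Set $h_{t+1}(s)=\min\{h_t(s),\,(v_t)_++\rho_S(s_t,s)\}$ for all $s$.
\end{algorithmic}
\end{algorithm}

The target is found by trisection, a statistical version of the classical parametric search for an optimal mean cycle \cite{lawler}. Alg.~\ref{al:restart} maintains an interval $[\ell,\ell+3\eta]$ for $g^*$. A negative $v_t$ shows that the target is too high, while a large collected reward rules out the lowest third. Either event triggers a restart, which resets $h_t$ and keeps all samples. A \emph{phase} is a maximal run of steps between restarts.

\begin{algorithm}
\caption{VB-Zoom with Restarts}
\label{al:restart}
\begin{algorithmic}[1]
\State Set $\ell=0$, $\eta=1/3$, $\tau=1$ and $h_1\equiv H$.
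\For{$t=1,\dots,T$}
\State Set $g_t=\ell+2\eta$ if $\eta>1/T$, and $g_t=\ell$ otherwise. Run Alg.~\ref{al:step}.
\If{$\eta>1/T$ and \big($v_t<0$ or $\sum_{j=\tau}^t(R_j-\ell-\eta)>\beta$\big)}
\State If $v_t\ge0$, set $\ell\leftarrow\ell+\eta$.
\State Restart: $\eta\leftarrow2\eta/3$, $\tau\leftarrow t+1$ and $h_{t+1}\equiv H$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Only the values of $h_t$ at observed states are needed. For dyadic cubes, the visited cells form a tree with at most $tL$ nodes, and $Q_t(z)$ depends only on the deepest visited cell containing $z$. One traversal finds $a_t$, so the running time is polynomial in $T$, $L$ and $d$.

\section{Fundamental Limit of VB-Zoom}
\label{sec:limit}
We bound the regret for an arbitrary cover, then choose the cover, and finally prove a matching lower bound.

\subsection{Upper Regret Bound for an Arbitrary Cover}
Define
\[
\Psi(k)=L\sqrt{Hk\iota T}+L^3H(k\iota)^{2/3}T^{1/3}.
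\]

\begin{theorem}
\label{thm:cover}
There is an absolute constant $c_1\ge1$ such that, with probability at least $1-\delta$, VB-Zoom satisfies
\begin{equation}
\label{eq:main}
\Delta(T)\le c_1\sum_{t=1}^Tw_X(z_t)+c_1\Psi(|X|)\qquad\text{for all covers }X.
\end{equation}
\end{theorem}

\begin{proof}
Write $k=|X|$ and $G=\sum_tw_X(z_t)$. If $Hk\iota>T$, then $\Delta(T)\le T\le\Psi(k)$. We may therefore assume $H\iota\le T$ and consider only covers with $Hk\iota\le T$, which we call \emph{small}.

Let $u_t=h_t-h^*$. This function is $2$-Lipschitz, takes values in $[-H,H]$, and is determined before $(R_t,s_{t+1})$ is drawn. Put $\sigma_t=\sigma_{z_t}(u_t)$ and
\begin{align*}
e_t&=\big(Q_t(z_t)-r(z_t)-Ph_t(z_t)\big)_+,\\
\alpha_t&=\big(h_t(s_t)-v_t\big)_+,\qquad \alpha_t'=\big(h_t(s_{t+1})-h_{t+1}(s_{t+1})\big)_+ .
\end{align*}
We track the total overestimation, the variation of $h_t$, and the variance of $u_t$:
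\[
E=\sum_te_t,\qquad V=\sum_t(\alpha_t+\alpha'_t),\qquad \Xi=\frac1H\sum_t\sigma_t^2 .
\]
Also let $J=\sum_t(g_t-R_t)$ and $F=\sum_t(g^*-g_t)_+$, so that $\Delta(T)\le J+F$.

The function $\psi(x)=(x+H)^2/(4H)$ is nondecreasing and $1$-Lipschitz on $[-H,H]$, with values in $[0,H]$. In particular $\sigma^2_{z_t}(\psi\circ u_t)\le\sigma_t^2$. By Prop.~\ref{prop:freedman}, outside an event of probability $2e^{-\iota}$,
\begin{align}
\sum_t\big[Pu_t(z_t)-u_t(s_{t+1})\big]&\le\Xi/16+16H\iota,\label{eq:m1}\\
\sum_t\big[P(\psi\circ u_t)(z_t)-\psi(u_t(s_{t+1}))\big]&\le\Xi/8+8H\iota.\label{eq:m2}
\end{align}
We work on the event where these hold together with Lemma \ref{lem:gaps} (for $f=h^*$ and $B=H$), Lemma \ref{lem:conf} and Lemma \ref{lem:chain}. Its probability is at least $1-7\Omega^{-7}\ge1-\delta$, and it does not depend on $X$.

By definition, $h_t(s_t)+g_t\le r(z_t)+Ph_t(z_t)+e_t+\alpha_t$. Subtracting the identity that defines $\gap_{h^*}(z_t)$ gives
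\begin{equation}
\label{eq:step}
u_t(s_t)+\gap_{h^*}(z_t)-(g^*-g_t)\le Pu_t(z_t)+e_t+\alpha_t .
\end{equation}
We use this inequality twice.

\emph{Regret against the targets.} Telescoping gives $\sum_t[u_t(s_{t+1})-u_t(s_t)]\le\sum_t\alpha'_t+2H$. Lemma \ref{lem:gaps} gives $J\le\sum_t[\gap_{h^*}(z_t)-(g^*-g_t)]+\beta$. Summing \eqref{eq:step}, and using \eqref{eq:m1} and $H\iota\le\beta/15$, we obtain
\begin{equation}
\label{eq:J}
J\le E+V+\Xi/16+3\beta .
\end{equation}
Lemma \ref{lem:phase} states that $F\le J+4L\beta$, so
\begin{equation}
\label{eq:F}
F\le E+V+\Xi/16+7L\beta .
\end{equation}

\emph{Variance of $u_t$.} Since $\psi$ is quadratic,
\begin{align*}
\frac{\sigma_t^2}{4H}={}&\big[P(\psi\circ u_t)(z_t)-\psi(u_t(s_{t+1}))\big]+\big[\psi(u_t(s_{t+1}))-\psi(u_t(s_t))\big]\\
&+\big[\psi(u_t(s_t))-\psi(Pu_t(z_t))\big].
\end{align*}
The first brackets are summed in \eqref{eq:m2}. The second brackets sum to at most $\sum_t\alpha_t'+H$. By \eqref{eq:step}, the third is at most $e_t+\alpha_t+(g^*-g_t)_+$. Hence $\Xi\le8(E+V+F)+5\beta$, and \eqref{eq:F} yields
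\begin{equation}
\label{eq:Xi}
\Xi\le32(E+V)+122L\beta .
\end{equation}

\emph{Combining the bounds.} From \eqref{eq:J}--\eqref{eq:Xi},
\[
\Delta(T)\le6(E+V)+26L\beta .
\]
Lemma \ref{lem:phase} gives $V\le4G+10LHk$, and Lemma \ref{lem:surplus} gives $E\le\Xi/64+c(G+\Psi(k))$. Inserting \eqref{eq:Xi} into the latter and rearranging,
\[
E\le V+4L\beta+c(G+\Psi(k)).
\]
For a small cover, $LHk\le\Psi(k)$ and $L\beta\le15\Psi(k)$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Upper Regret Bound in Terms of Dimension}
For a certificate $f$, let the \emph{zooming number} $\mathcal N_i(f)$ be the number of level-$i$ cells that meet the set $\{z:\gap_f(z)\le4c_1\epsilon_i\}$. In the next theorem, the algorithm knows none of $f$, $K$ and $D$.

\begin{theorem}
\label{thm:dim}
Let $D\ge0$, $K\ge1$ and $T\ge KH^{D+3}$. Put $\epsilon_*=(KH/T)^{1/(D+2)}$, so that
\[
\epsilon_*T=(KH)^{\frac1{D+2}}\,T^{\frac{D+1}{D+2}} .
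\]
\begin{itemize}
\item[(a)] Suppose a certificate $f$ satisfies $\mathcal N_i(f)\le K(1+\epsilon_i^{-D})$ at all levels, and let $B=\max\{1,sp(f)\}$. With probability at least $1-2\delta$,
\[
\Delta(T)\le cL^4\iota\,\epsilon_*T+15\sqrt{BT\iota}.
\]
\item[(b)] Suppose that for every $\epsilon\in[\epsilon_*,1]$ and every history-dependent policy with expected regret at most $\epsilon T$, some cover $X$ with $|X|\le K\epsilon^{-D}$ satisfies $\EE\sum_tw_X(z_t)\le\epsilon T/(2c_1)$ under that policy. Then VB-Zoom with $\delta=1/T$ has $\EE\Delta(T)\le cL^3\iota\,\epsilon_*T$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k_*=K\epsilon_*^{-D}=\epsilon_*^2T/H$. We have $1/T\le\epsilon_*\le1/H$, and therefore
\begin{equation}
\label{eq:psistar}
\Psi(k_*)=\big(L\iota^{1/2}+L^3\iota^{2/3}(H\epsilon_*)^{1/3}\big)\epsilon_*T\le2L^3\iota\,\epsilon_*T .
\end{equation}

(a) We may assume $B\iota\le T$, since otherwise the bound exceeds $T$. Let $j$ be the largest level with $\epsilon_j\ge\epsilon_*$, so that $\epsilon_j\le2\epsilon_*$. Let $X$ consist of $\cZ$ and all cells counted by $\mathcal N_1(f),\dots,\mathcal N_j(f)$. Then $|X|\le2Lk_*$, and so $\Psi(|X|)\le2L\Psi(k_*)$.

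If $w_X(z)=\epsilon_i$ with $i<j$, the level-$(i+1)$ cell of $z$ is not in $X$. Thus $\gap_f(z)>4c_1\epsilon_{i+1}=2c_1w_X(z)$. It follows that $c_1w_X\le2c_1\epsilon_*+\gap_f/2$ everywhere. Theorem \ref{thm:cover}, and Lemma \ref{lem:gaps} applied to $f-\inf f$, now give
\[
\Delta(T)\le2c_1\epsilon_*T+\tfrac12\big(\Delta(T)+15\sqrt{BT\iota}\big)+2c_1L\Psi(k_*).
\]
Rearranging and using \eqref{eq:psistar} proves (a).

(b) Write the expected regret of VB-Zoom as $\epsilon T$, where $\epsilon\le1$. If $\epsilon\le\epsilon_*$, we are done. Otherwise, apply the hypothesis to VB-Zoom itself, which gives a cover with $|X|\le k_*$. Taking expectations in \eqref{eq:main}, with $\Delta(T)\le T$ on the failure event, we get $\epsilon T\le\epsilon T/2+c_1\Psi(k_*)+1$. The claim follows from \eqref{eq:psistar}.
\end{proof}

\subsection{Lower Regret Bound}
The construction combines the two-state MDP of \cite{jaksch} with the bumps used for Lipschitz bandits \cite{kleinberg}.

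\begin{theorem}
\label{thm:lower}
Let $H\ge4$ and $0<\epsilon\le1$. Suppose the metric space $(\cA,\rho_A)$ contains $A\ge12$ points at mutual distance at least $2\epsilon$, and that $T\le HA/\epsilon^2$. Let $\cS=\{0,1\}$, $\rho_S(0,1)=H$ and $\rho=\min\{H,\rho_S+\rho_A\}$. Every algorithm has $\EE\Delta(T)\ge\epsilon T/216$ on some MDP that satisfies Assumption \ref{as:main}.
\end{theorem}

\begin{proof}
Call the points $x_1,\dots,x_A$. Set $\varphi_0=0$ and $\varphi_n(a)=(\epsilon-\rho_A(a,x_n))_+$ for $n\ge1$. The sets $\{\varphi_n>0\}$ are disjoint. In MDP number $n$, the start state is $0$, the reward equals the current state, and
\[
p(0|1,a)=\frac1H,\qquad p(1|0,a)=\frac{1+\varphi_n(a)/12}{H}.
\]
For $n\ge1$, equation \eqref{eq:bellman} is solved by $h^*(0)=0$, $h^*(1)=H/(2+\epsilon/12)$ and $g^*=1-h^*(1)/H$. Assumption \ref{as:main} holds, and $\gap_{h^*}(0,a)\ge\epsilon/36$ whenever $\varphi_n(a)=0$.

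Let $T_0$ count the steps in state $0$, and let $T_n$ count those among them with $\varphi_n(a_t)>0$. Since $h^*(s_{T+1})\ge h^*(s_1)$,
\[
\EE_n\Delta(T)\ge\EE_n\sum_t\gap_{h^*}(z_t)\ge\frac{\epsilon}{36}\,\EE_n[T_0-T_n].
\]
Summing the expected increments of $s_t$ gives $0\le\EE_ns_{T+1}\le\frac2H\EE_nT_0-\frac1H(T-\EE_nT_0)$. Hence $\EE_nT_0\ge T/3$.

Choose $n\ge1$ with $\EE_0T_n\le T/A$. By the chain rule and $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, the trajectory laws satisfy
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_n)\le\frac TA\cdot\frac{2\epsilon^2}{144H}\le\frac2{144}.
\]
Pinsker's inequality gives $\EE_nT_n\le T/A+T/12\le T/6$. Thus $\EE_n[T_0-T_n]\ge T/6$.
\end{proof}

To compare with Theorem \ref{thm:dim}(a), suppose $k_*\ge12$ and take $\epsilon=\epsilon_*/2$. For $D\ge1$, use $\cA=[0,1]$ with $\rho_A(a,a')=(K|a-a'|)^{1/D}$. For any $D\ge0$, one can instead use $\lceil k_*\rceil$ actions at mutual distance $\epsilon_*$. In both cases level $i$ needs at most $2K(1+\epsilon_i^{-D})$ cells, and Theorem \ref{thm:lower} gives regret at least $\epsilon_*T/432$. Theorem \ref{thm:dim}(a) with $f=h^*$ is therefore tight in $K$, $H$ and $T$, up to logarithmic factors.

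\section{Discussions}
\label{sec:disc}
\emph{The zooming dimension.} The closest result is that of Kar and Singh \cite{kar}. They work in the total variation setting on $[0,1]^d$, with uniform ergodicity, which guarantees a bounded solution of \eqref{eq:bellman}. Their $d_z$ is defined by covering $\{\gap_{h^*}\le x\}$ with $O(x^{-d_z})$ balls of radius proportional to $x$, and their regret is
\[
\tilde O\big(T^{1-1/(2d_S+d_z+3)}\big).
\]
For $x=4c_1\epsilon_i$, each such ball meets a bounded number of level-$i$ cubes. Theorem \ref{thm:dim}(a) thus applies with $f=h^*$, $D=d_z$ and a $K$ independent of $T$. It gives
\[
\tilde O\big(T^{1-1/(d_z+2)}\big).
\]
For $d_S=d_z=1$, for instance, $T^{5/6}$ becomes $T^{2/3}$. Our proof uses no ergodicity, allows unknown rewards, and covers the Wasserstein setting too.

\emph{Below the state dimension.} Suppose some certificate satisfies $\gap_f(z)\ge\kappa\,\mathrm{dist}(z,\cZ^*)^q$, where $\kappa>0$, $q\ge1$, and the unknown set $\cZ^*\subset[0,1]^d$ can be covered by $O(x^{-m})$ balls of radius $x$. The cubes counted by $\mathcal N_i(f)$ then lie within $O(\epsilon_i^{1/q})$ of $\cZ^*$, so we can take
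\[
D=d-\frac{d-m}{q}.
\]
When $\cZ^*$ is a single operating point, this condition is strict dissipativity \cite{angeli}. The regret is then $\tilde O(T^{(d+2)/(d+4)})$ for $q=2$ and $\tilde O(\sqrt T)$ for $q=1$. The multiplier $K$ may be exponential in $d$, as it is for bandits.

As an example, let $\cS=\cA=[0,1]^n$, $s_{t+1}=(s_t+a_t)/2$ and $r(s,a)=1-\frac12\|s-x\|-\frac12\|a-x\|$ for an unknown point $x$. The triangle inequality shows that $g^*=1$ and $h^*(s)=1-\|s-x\|$ solve \eqref{eq:bellman}. Here $d_z\ge n$, so the usual zooming rate is no better than $T^{(n+1)/(n+2)}$. However, $f=0$ is a certificate with $m=0$ and $q=1$, and VB-Zoom has regret $\tilde O(\sqrt T)$.

\emph{Episodic problems.} An episodic MDP with horizon $H$ and i.i.d.\ initial states fits our model once the step index $\tau$ is added to the state, with different indices at distance $H$. If $V^*_\tau$ are the optimal value functions, then $g^*=\EE V_1^*(s_1)/H$, and $h^*(s,\tau)=V^*_\tau(s)-(H-\tau+1)g^*$ has span at most $H$. When the model and the $V_\tau^*$ are Lipschitz, Theorem \ref{thm:dim} removes the dependence on $d_S$ from the model-based exponent of \cite{sinclair}. It also gives exponents below those of \cite{cao,sinclair} whenever $D<d_z$. The Q-learning results in those papers remain more general in two respects: they need only Lipschitz optimal values, and they allow arbitrary initial states.

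\section{Conclusion}
\label{sec:concl}
Undiscounted RL in a Lipschitz MDP admits the same zooming exponent as a bandit problem, and the learner can zoom over states as well as actions. Widened Bernstein bounds provide optimism at every scale. Restarts keep the value estimate bounded and monotone, so that reusing samples costs only a lower-order term. Three limitations remain. The algorithm needs $H$ and the metrics, the dependence on $H$ is shown to be tight only for $T\ge KH^{D+3}$, and optimality is in the worst case for given $(K,D,H)$ rather than for each MDP.

\section*{Appendix}
\setcounter{subsection}{0}
We keep the notation from the proof of Theorem \ref{thm:cover}, and recall that $e^{-\iota}=\Omega^{-10}$. Fix a point $z_C=(s_C,a_C)$ in each cell $C$. For a cover $X$, let $\cY=\{s_C:C\in X\}$. Let $\pi(s)$ be the point of $\cY$ nearest to $s$, with ties broken in a fixed order, and let $\gamma(s)=\rho_S(s,\pi(s))$. Then $\gamma$ is $1$-Lipschitz, $0\le\gamma\le H$, and
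\begin{equation}
\label{eq:gamma}
\gamma(s_t)\le w_X(z_t)\qquad(t\le T).
\end{equation}

\subsection{Relation between Regret and Gaps}
\begin{lemma}
\label{lem:gaps}
Let $f$ be a certificate with $0\le f\le B$, where $B\ge1$ and $B\iota\le T$. With probability at least $1-\Omega^{-7}$, we have $\sum_{t\le T}\sigma^2_{z_t}(f)\le22BT$, and every interval $I$ of steps satisfies
\[
\Big|\sum_{t\in I}(g^*-R_t)-\sum_{t\in I}\gap_f(z_t)\Big|\le15\sqrt{BT\iota}.
\]
\end{lemma}

\begin{proof}
Let $y=B-f$ and $\Sigma=\sum_t\sigma^2_{z_t}(f)$. Since $y(s_t)-Py(z_t)=g^*-r(z_t)-\gap_f(z_t)\le1$, we have $y(s_t)^2-(Py(z_t))^2\le2B$. Therefore
\[
\Sigma\le\sum_t\big[P(y^2)(z_t)-y(s_{t+1})^2\big]+B^2+2BT .
\]
As $\sigma_z^2(y^2)\le4B^2\sigma_z^2(f)$, Prop.~\ref{prop:freedman} with $\lambda=1/(8B^2)$ bounds the sum on the right by $\Sigma/2+8B^2\iota$. Thus $\Sigma\le4BT+18B^2\iota\le22BT$.

Next let $X_t=R_t+f(s_{t+1})-r(z_t)-Pf(z_t)$, so that
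\[
g^*-R_t=\gap_f(z_t)-X_t+f(s_{t+1})-f(s_t).
\]
We have $|X_t|\le2B$, and the conditional variances sum to at most $T/2+2\Sigma\le45BT$. Apply Prop.~\ref{prop:freedman} with $\lambda=\frac17\sqrt{\iota/(BT)}$, for each sign and each starting time. It gives $|\sum_{t\in I}X_t|\le14\sqrt{BT\iota}$. The telescoping part is at most $B\le\sqrt{BT\iota}$ in absolute value. In all we excluded $2T+1\le\Omega^3$ events of probability at most $e^{-\iota}$.
\end{proof}

\subsection{Validity of the Widened Intervals and the Restarts}
For a visited cell $C$ and a time $t$, let $\hat Pf$ be the average of $f(s_{j+1})$ over the steps $j<t$ with $z_j\in C$. Let $\bar Pf$ be the average of $Pf(z_j)$ over the same steps, and let $\widehat{\mathrm{var}}(f)=\hat P(f^2)-(\hat Pf)^2$.

\begin{lemma}
\label{lem:conf}
With probability at least $1-\Omega^{-7}$, for all $t$, all cells $C$ with $N_{C,t}\ge1$, and all $z\in C$,
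\begin{align}
|\hat m_{C,t}(h^*)-r(z)-Ph^*(z)|&\le b_{C,t}(h^*)+2\epsilon(C),\label{eq:c1}\\
\widehat{\mathrm{var}}(h^*)&\le2\sigma^2_z(h^*)+8H\epsilon(C)+H^2\iota/N_{C,t}.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Apply Prop.~\ref{prop:bernstein} to $\pm(R_j+h^*(s_{j+1})-m)\mathbf 1\{z_j\in C\}$, for every cell, every $\theta\in\Theta$ and every integer $m\in[0,H+1]$. Then take $m$ within $1$ of $\hat m_{C,t}(h^*)$. This shows that $\hat m_{C,t}(h^*)$ is within $b_{C,t}(h^*)$ of the average of $r(z_j)+Ph^*(z_j)$. That average is within $2\epsilon(C)$ of $r(z)+Ph^*(z)$, which proves \eqref{eq:c1}.

The function $\phi=(h^*-Ph^*(z_C))^2$ takes values in $[0,H^2]$ and is $2H$-Lipschitz. Prop.~\ref{prop:freedman} with $\lambda=H^{-2}$ gives
\[
\widehat{\mathrm{var}}(h^*)\le\hat P\phi\le2\bar P\phi+H^2\iota/N_{C,t}.
\]
By Assumption \ref{as:main}, $\bar P\phi\le\sigma^2_{z_C}(h^*)+2H\epsilon(C)$. The same assumption, applied to $(h^*-Ph^*(z))^2$, gives $\sigma^2_{z_C}(h^*)\le\sigma_z^2(h^*)+2H\epsilon(C)$. This proves \eqref{eq:c2}. The number of excluded events is at most $2ML(H+2)+M\le\Omega^3$.
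\end{proof}

\begin{lemma}
\label{lem:phase}
There are at most $2L$ phases. On the events of Lemma \ref{lem:gaps} (for $f=h^*$ and $B=H$) and Lemma \ref{lem:conf}, we have $F\le J+4L\beta$, and $V\le4G+10LHk$ for every cover.
\end{lemma}

\begin{proof}
Each restart multiplies $\eta$ by $2/3$, and none occurs once $\eta\le1/T$. So there are at most $1+\log_{3/2}T\le2L$ phases.

\emph{Optimism.} Consider a phase with target $g\le g^*$. At its first step, $h_t\equiv H\ge h^*$. If $h_t\ge h^*$, then \eqref{eq:mono} and \eqref{eq:c1} give $Q_t\ge r+Ph^*$, and hence $v_t\ge h^*(s_t)\ge0$. As $h^*$ is $1$-Lipschitz, the update preserves $h_{t+1}\ge h^*$. Thus $v_t\ge0$ throughout the phase.

\emph{The interval.} A restart caused by $v_t<0$ therefore implies $g^*<\ell+2\eta$. By Lemma \ref{lem:gaps}, $\sum_{t\in I}(R_t-g^*)\le\beta$ on every interval $I$, so a restart caused by the reward test implies $g^*>\ell+\eta$. By induction, $g^*\in[\ell,\ell+3\eta]\subseteq[0,1]$ in every phase.

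\emph{The bound on $F$.} Let $I$ be a phase with target $g$. If $\eta>1/T$, the reward test did not fire before the last step, so $\sum_I(R_t-g+\eta)\le\beta+1$. Hence
\[
\sum_I(g^*-g)_+\le\eta|I|\le\sum_I(g-R_t)+\beta+1 .
\]
If $\eta\le1/T$, then $0\le g^*-g\le3/T$. In this case $\sum_I(g^*-g)_+\le3$ and $\sum_I(g-R_t)\ge-\beta-3$. Either way, $\sum_I(g^*-g)_+\le\sum_I(g-R_t)+2\beta$. Summing over the phases gives the claim.

\emph{The bound on $V$.} Let $t$ be a step that is not the last of its phase. Then $v_t\ge0$, by the restart rule if $\eta>1/T$ and by optimism otherwise. So $\alpha_t$ and $\alpha_t'$ are the values of $h_t-h_{t+1}$ at $s_t$ and $s_{t+1}$. This difference is nonnegative and $2$-Lipschitz, whence
\[
\alpha_t+\alpha'_t\le2\sum_{x\in\cY}\big(h_t(x)-h_{t+1}(x)\big)+2\gamma(s_t)+2\gamma(s_{t+1}).
\]
The first term sums to at most $2Hk$ within a phase. By \eqref{eq:gamma}, the other two sum to at most $4G$ overall. At the last step of a phase, $v_t\ge-1$ gives $\alpha_t+\alpha_t'\le3H$. Thus $V\le4G+2L(2Hk+3H)$.
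\end{proof}

\subsection{Concentration along Nested Sets}
Within a phase $u_t$ decreases, so its level sets at a fixed height are nested. On $\cY$, the whole sequence is described by one ordering, which takes $O(k\log k)$ bits. The next lemma pays for this description once per level, instead of once per cell. Sharing a union bound among state-action pairs is an idea of Zhang \textit{et al.} \cite{settling}, who applied it to sequences of visit counts in finite-horizon MDPs.

For a small cover $X$, put $\lambda=(k\iota/T)^{1/3}\le1$. For an ordering $\prec$ of $\cY$, let $\Phi(\prec)$ consist of $\gamma/H$ and the functions $\mathbf 1\{\pi(\cdot)\in Y\}$, where $Y$ is an initial segment of $\prec$, possibly empty. These are at most $k+2$ functions with values in $[0,1]$. Define
\begin{gather*}
S_{C,t}(\phi)=\sum_{j<t:\,z_j\in C}\big[\phi(s_{j+1})-P\phi(z_j)\big],\qquad
W_{C,t}(\phi)=\sum_{j<t:\,z_j\in C}\sigma^2_{z_j}(\phi),\\
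Z_C(\prec)=\max_{t\le T,\ \phi\in\Phi(\prec)}\big\{\lambda|S_{C,t}(\phi)|-\lambda^2W_{C,t}(\phi)\big\}.
\end{gather*}
Taking $t=1$ shows that $Z_C(\prec)\ge0$.

\begin{lemma}
\label{lem:chain}
With probability at least $1-4\Omega^{-7}$, for all small covers $X$ and all orderings $\prec$,
\begin{equation}
\label{eq:chain}
\sum_{C\in X}Z_C(\prec)\le Lk\iota\qquad\text{and}\qquad\sum_tP\gamma(z_t)\le2G+6Hk\iota .
\end{equation}
\end{lemma}

\begin{proof}
Fix $X$, $\prec$ and a level $i$. For each $C\in X\cap\cC_i$, also fix a time $t_C$, a function $\phi_C\in\Phi(\prec)$ and a sign $\xi_C$. These cells are disjoint. Hence $\sum_C\xi_CS_{C,t_C}(\phi_C)$ is a sum of martingale differences bounded by $1$, with total conditional variance $\sum_CW_{C,t_C}(\phi_C)$. By Prop.~\ref{prop:freedman}, outside an event of probability $e^{-k\iota}$,
\[
\sum_{C\in X\cap\cC_i}\big[\lambda\xi_CS_{C,t_C}(\phi_C)-\lambda^2W_{C,t_C}(\phi_C)\big]\le k\iota .
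\]
For a given $k$, the number of choices is at most $M^kk^kL(2T(k+2))^k\le\Omega^{3k}$. So all these inequalities hold outside an event of probability $\sum_{k\ge1}\Omega^{-7k}\le2\Omega^{-7}$. Maximizing separately for each cell and summing over the levels gives the first claim.

For the second, $\sigma_z^2(\gamma)\le HP\gamma(z)$. Prop.~\ref{prop:freedman} with parameter $1/(2H)$ gives, outside an event of probability $e^{-k\iota}$,
\[
\sum_tP\gamma(z_t)\le2\sum_t\gamma(s_{t+1})+4Hk\iota .
\]
By \eqref{eq:gamma}, $\sum_t\gamma(s_{t+1})\le G+H$. The union over all covers costs at most $2\Omega^{-7}$.
\end{proof}

\subsection{Bound on the Total Overestimation}
The last lemma leaves a small multiple of $\Xi$ to be absorbed in the main proof. Absorbing the variance of the value error in this way follows the analysis of stochastic shortest path problems in \cite{tarbouriech}.

\begin{lemma}
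\label{lem:surplus}
On the events of Lemma \ref{lem:gaps} (for $f=h^*$ and $B=H$), Lemma \ref{lem:conf} and Lemma \ref{lem:chain}, every small cover satisfies $E\le\Xi/64+c(G+\Psi(k))$.
\end{lemma}

\begin{proof}
Let $w_t=w_X(z_t)$, let $C_t\in X$ be the cell that attains it, and let $N_t=N_{C_t,t}$. At most $k$ steps have $N_t=0$, and together they contribute at most $2Hk$ to $E$. From now on we consider only the other steps, and $\hat P$, $\bar P$ and $\widehat{\mathrm{var}}$ refer to $(C_t,t)$. Steps with the same cell have distinct values of $N_t$, so
\begin{equation}
\label{eq:harm}
\sum_{t:\,C_t=C}1/N_t\le1+\ln T\le L\qquad(C\in X).
\end{equation}

We have $Q_t(z_t)\le U_{C_t,t}(h_t)$ and $\hat m_{C_t,t}(h_t)=\hat m_{C_t,t}(h^*)+\hat Pu_t$. Also $\bar Pu_t\le Pu_t(z_t)+2w_t$. With \eqref{eq:c1}, these give
\begin{equation}
\label{eq:e}
e_t\le6w_t+b_{C_t,t}(h_t)+b_{C_t,t}(h^*)+|(\hat P-\bar P)u_t| .
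\end{equation}

\emph{Step 1: Orderings.} For a phase $I$ and a height $y\in[-H,H]$, the sets $\{x\in\cY:u_t(x)>y\}$ with $t\in I$ are nested. Choose an ordering $\prec_{I,y}$ of which they are all initial segments. It can be taken piecewise constant in $y$. For $t\in I$, define
\[
\zeta_t=\frac1{\lambda N_t}\int_{-H}^HZ_{C_t}(\prec_{I,y})\,dy,\qquad \chi_t=P\gamma(z_t)+w_t .
\]
Lemma \ref{lem:chain} holds for all orderings, including these random ones. By \eqref{eq:chain}, \eqref{eq:harm} and the bound $2L$ on the number of phases,
\begin{equation}
\label{eq:sums}
\sum_t\zeta_t\le\frac{4L^3Hk\iota}{\lambda},\qquad\sum_t\chi_t\le3G+6Hk\iota .
\end{equation}
Every $\Phi(\prec)$ contains $\gamma/H$, and $W_{C_t,t}(\gamma/H)\le N_t\bar P\gamma/H$. The definition of $Z_{C_t}$, averaged over $y$, gives $\hat P\gamma\le(1+\lambda)\bar P\gamma+\zeta_t$. As $\gamma$ is $1$-Lipschitz,
\begin{equation}
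\label{eq:gam2}
\bar P\gamma\le\chi_t,\qquad\hat P\gamma\le2\chi_t+\zeta_t .
\end{equation}

\emph{Step 2: Level sets.} Fix $t$. Put $\tilde u=u_t\circ\pi$, $m=Pu_t(z_t)$ and $\phi_y=\mathbf 1\{\tilde u>y\}$, which belongs to $\Phi(\prec_{I,y})$. Then $|u_t-\tilde u|\le2\gamma$, and
\begin{equation}
\label{eq:cake}
\tilde u=-H+\int_{-H}^H\phi_y\,dy,\qquad|\tilde u-m|=\int_m^H\phi_y\,dy+\int_{-H}^m(1-\phi_y)\,dy .
\end{equation}
The function $|u_t-m|$ is $2$-Lipschitz, and its mean under $p(\cdot|z_t)$ is at most $\sigma_t$. Hence
\begin{equation}
\label{eq:mad}
\bar P|\tilde u-m|\le\sigma_t+2w_t+2\bar P\gamma\le\sigma_t+4\chi_t .
\end{equation}
Since $\sigma_z^2(\phi_y)\le\min\{P\phi_y(z),1-P\phi_y(z)\}$, the second identity in \eqref{eq:cake} yields $\int W_{C_t,t}(\phi_y)\,dy\le N_t\bar P|\tilde u-m|$. Integrating $|S_{C_t,t}(\phi_y)|\le\lambda W_{C_t,t}(\phi_y)+Z_{C_t}(\prec_{I,y})/\lambda$ over $y$, we find
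\begin{equation}
\label{eq:int}
\frac1{N_t}\int_{-H}^H|S_{C_t,t}(\phi_y)|\,dy\le\lambda(\sigma_t+4\chi_t)+\zeta_t .
\end{equation}
By \eqref{eq:cake}, the left side of \eqref{eq:int} bounds both $|(\hat P-\bar P)\tilde u|$ and $(\hat P-\bar P)|\tilde u-m|$. We now return from $\tilde u$ to $u_t$, using \eqref{eq:gam2}, \eqref{eq:mad} and $\lambda\le1$:
\begin{align}
|(\hat P-\bar P)u_t|&\le\lambda\sigma_t+10\chi_t+3\zeta_t,\label{eq:dev}\\
\hat P|u_t-m|&\le2\sigma_t+12\chi_t+3\zeta_t.\label{eq:emad}
\end{align}

\emph{Step 3: Bonuses.} Let $\theta$ be the largest element of $\Theta$ that does not exceed $\min\{\sqrt{k\iota/(HT)},\lambda/(4H)\}$. This minimum lies between the smallest and the largest element of $\Theta$, so
\begin{equation}
\label{eq:theta}
1/\theta\le2\sqrt{HT/(k\iota)}+8H/\lambda .
\end{equation}
Both $\hat\sigma^2_{C_t,t}(h_t)$ and $\hat\sigma^2_{C_t,t}(h^*)$ are at most $3(\frac14+\widehat{\mathrm{var}}(h^*)+\widehat{\mathrm{var}}(u_t))$. By \eqref{eq:c2} and $\theta\le1/(4H)$,
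\[
\theta\,\widehat{\mathrm{var}}(h^*)\le2\theta\sigma^2_{z_t}(h^*)+2w_t+\frac{\iota}{\theta N_t}.
\]
By \eqref{eq:emad} and $\widehat{\mathrm{var}}(u_t)\le2H\hat P|u_t-m|$,
\[
\theta\,\widehat{\mathrm{var}}(u_t)\le\lambda\sigma_t+6\chi_t+2\zeta_t .
\]
Using this $\theta$ in \eqref{eq:bonus}, and inserting the result and \eqref{eq:dev} into \eqref{eq:e}, we arrive at
\[
e_t\le c\Big(\chi_t+\zeta_t+\lambda\sigma_t+\theta\big(1+\sigma^2_{z_t}(h^*)\big)+\frac{\iota}{\theta N_t}\Big).
\]

\emph{Step 4: Summation.} The first two terms are summed in \eqref{eq:sums}. For the third, the inequality of arithmetic and geometric means gives
\[
c\lambda\sum_t\sigma_t\le\Xi/64+16c^2\lambda^2HT .
\]
By Lemma \ref{lem:gaps}, the fourth sums to at most $23\theta HT\le23\sqrt{Hk\iota T}$. By \eqref{eq:harm} and \eqref{eq:theta}, the fifth sums to at most $2L\sqrt{Hk\iota T}+8LHk\iota/\lambda$. Finally,
\[
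Hk\iota\le Hk\iota/\lambda=\lambda^2HT=H(k\iota)^{2/3}T^{1/3},
\]
so all terms other than $\Xi/64$ add up to at most $c(G+\Psi(k))$.
\end{proof}

\end{document}
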